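# Inverse optimal control from repeated demonstrations: the optimal accuracy of efficient estimators in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) for discounted nonlinear stochastic systems admits consistent convex estimators, but these approximate a value function on the whole state space. We determine what can be achieved when the state dimension rules this out. The data are $M$ random initial states, with $K$ expert trajectories from each. Accuracy is the mean violation of the Bellman inequality at the initial states. We assume a known model, a linearly parameterized cost, and transition laws whose likelihood ratios across actions have bounded second moment. For $M\ge K^2$ and sufficiently long trajectories, a one-pass estimator attains accuracy of order
$$\max\{K^{-2},\;K^{-1/2}(\log M)^{-3/2}\},$$
independently of the state dimension and without any identifiability condition. In the worst case no efficient estimator does better, even with one input and one unknown parameter. This lower bound is unconditional when the features are accessed by evaluation. It holds for explicitly given models if one-way permutations secure against polynomial-size circuits exist. Under a coverage condition, and with $M$ exponential in $K$, we also bound the global optimality gap by $O(K^{-2}\log^2K)$.

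## 1 Introduction

IOC asks for a cost under which an observed behaviour is optimal. It is of most interest when the expert can do something that the observer cannot, which is typical in high dimensions. Yet to judge a candidate cost, one seems to need its value function, and computing that function is the forward problem.

Wang, Zhang and Ringh [1] gave a convex estimator for discrete-time nonlinear stochastic systems. It searches jointly over the cost and a polynomial value function, and imposes the Bellman inequality by a Sum-Of-Squares (SOS) certificate. Their consistency theorem is an iterated limit in the polynomial degrees and the number of independent trajectories. They list high-dimensional systems as the first direction for future work.

We show that the answer depends on how the data are collected. With one trajectory per initial state, as in [1], the worst-case error of every efficient estimator stays above an absolute constant. If each trial is repeated, an efficient estimator has an error that vanishes uniformly in the state dimension, and we find the exact order of that error.

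### 1.1 Related works

The conic approach to IOC originates in [2] and is extended to noisy observations in [3]. Finite-sample guarantees are known for finite state spaces [4], and for an entropy-regularized estimator whose loss contains the optimal value of the forward problem [5]. Swamy et al. [6] use resets to expert states to speed up imitation, given a way to optimize over a policy class.

One-step deviation inequalities go back to [7] and are central in structural econometrics [8], where the expert's policy is estimated first. Stationarity conditions are used in [9]. Multiplying independent samples to remove a bias is the double-sampling device of [10].

Several tools come from other areas. Localizing matrices as tests of nonnegativity are due to Lasserre [11], and an inverse-square rate for his hierarchy on the cube is proved in [12]. Reweighting by a squared polynomial on a band, combined with online gradient steps [13], is used to learn noisy halfspaces in [14]. The rate $\max\{K^{-1},(K\log M)^{-1/2}\}$ for learning a population of Bernoulli parameters [15] is a two-sided relative of ours. Our lower bound combines the commit-and-open pattern of zero-knowledge proofs [16] with moment matching on the squares, as in [17, 18].

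To our knowledge, the accuracy of efficient IOC as a function of the number of repetitions has not been determined before.

### 1.2 The contributions

For $K\ge1$ and $M\ge3$, put
$$\varepsilon_{K,M}:=K^{-1/2}\big(\min\{K,\log M\}\big)^{-3/2}.$$
Under Assumptions 2.1–2.4, we prove the following.

i. A one-pass estimator has mean Bellman violation $O(\sqrt\chi\,\varepsilon_{K,M})$ when $M\ge K^2$ and the trajectories are long enough. Here $\chi$ is the overlap constant of Assumption 2.4. The estimator computes no value function and no policy (Theorem 4.1).

ii. For single-input systems with $\chi=3$, every efficient estimator has worst-case violation and optimality gap $\Omega(\varepsilon_{K,M})$. Efficiency means either a limited number of feature evaluations or, assuming one-way permutations, polynomial circuit size (Theorem 5.1).

iii. With $M$ exponential in $K$ and a coverage condition, the global optimality gap is $O(K^{-2}\log^2K)$. The constant depends on the discount, the number of inputs, and the overlap, coverage and Lipschitz constants (Theorem 4.2).

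Sec. 2 formulates the problem, Sec. 3 constructs the estimator, and Sec. 4 analyzes it. Sec. 5 proves the lower bound. Sec. 6 discusses implementation, including a smooth case in which two repetitions suffice. Sec. 7 concludes.

*Notation:* $z_\pm=\max\{\pm z,0\}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The distance $d_{TV}$ is the largest difference between the probabilities of an event. The letters $c,C$ denote positive absolute constants.

## 2 Problem formulation

Consider a Markov control model with transition kernel $Q$, discount $\alpha\in(0,1)$ and unknown initial distribution $\mu_1$. For features $\varphi:X\times A\to\mathbb R^{n_\ell}$, let
$$J_\theta(\pi)=\mathbb E^\pi\sum_{t\ge1}\alpha^{t-1}\theta^T\varphi(x_t,a_t),\qquad x_1\sim\mu_1 .$$
We write $(q^*V)(x,a)=\int V(y)\,Q(dy|x,a)$.

**Assumption 2.1 (Model).** The sets $X\subset\mathbb R^{n_x}$ and $A\subset\mathbb R^{n_a}$ are hyper-cubes. The kernel $Q$ is known and $L_Q$-Lipschitz in total variation norm. The map $\varphi$ is known and $L_\varphi$-Lipschitz.

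**Assumption 2.2 (Expert).** The expert follows a deterministic stationary policy $\bar\pi$ that minimizes $J_{\bar\theta}$. The vector $\bar\theta$ lies in a known compact convex subset $\Theta$ of the unit ball.

**Assumption 2.3 (Scale).** We have $\|\varphi\|\le1/3$. Under $\bar\pi$, from every initial state, all partial sums of $\sum_t\alpha^{t-1}\varphi(x_t,a_t)$ almost surely have norm at most $1/3$.

This is the setting of [1]. The set $\Theta$ serves to exclude trivial costs, for example by fixing the weight of the control effort. Assumption 2.3 fixes the units: it holds after multiplying $\varphi$ by $(1-\alpha)/(3\sup\|\varphi\|)$. The next assumption is additional.

**Assumption 2.4 (Overlap).** For all $x\in X$ and $a,b\in A$, the law $Q(\cdot|x,b)$ has a known density $\rho(\cdot|x,a,b)$ with respect to $Q(\cdot|x,a)$, and $\int\rho^2\,dQ(\cdot|x,a)\le\chi$.

For example, suppose that the input acts only through $a+w$, where $w\sim\mathcal N(0,s^2I)$ is independent noise. Then $\chi=\exp(\operatorname{diam}(A)^2/s^2)$ is admissible for every $n_x$.

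Let $U(x)$ be the expected discounted sum of the features under $\bar\pi$, starting from $x$. Define
$$\Psi(x,a):=\varphi(x,a)+\alpha(q^*U)(x,a)-U(x)\in\mathbb R^{n_\ell}.$$
Then $\theta^T\Psi$ is the function $\psi$ of [1], with $V=\theta^TU$. It vanishes at $a=\bar\pi(x)$, so complementary slackness holds automatically. The remaining optimality condition is the Bellman inequality $\theta^T\Psi\ge0$. We measure errors by
$$\operatorname{Viol}(\theta):=\mathbb E\big(\theta^T\Psi(x,b)\big)_-,\qquad \operatorname{Gap}(\theta):=J_\theta(\bar\pi)-\min_\pi J_\theta(\pi),$$
where $x\sim\mu_1$ and $b$ is independent and uniform on $A$.

**Proposition 2.5.** Both functions are convex, and $\operatorname{Viol}\le\operatorname{Gap}$. Moreover, $\bar\theta^T\Psi(x,\cdot)\ge0$ for $\mu_1$-almost every $x$.

*Proof.* Viol is an average of convex functions, and Gap is a supremum of linear ones. Let $V_\theta$ be the optimal value function. Since $\theta^TU\ge V_\theta$,
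$$\theta^T\Psi\ \ge\ \theta^T\varphi+\alpha q^*V_\theta-\theta^TU\ \ge\ V_\theta-\theta^TU .$$
The right-hand side is nonpositive and has $\mu_1$-integral $-\operatorname{Gap}(\theta)$, which is zero at $\bar\theta$. ∎

The data consist of $M$ independent *blocks*. In each block a state $x\sim\mu_1$ is drawn, and $K$ conditionally independent expert trajectories $(x_t,a_t)_{t=1}^N$ with $x_1=x$ are recorded. The expert is never asked to deviate from $\bar\pi$. The data model of [1] is $K=1$.

**Problem 2.6.** Find the smallest violation that an estimator $\hat\theta\in\Theta$ can guarantee with computation polynomial in the dimension and in the size of the data.

## 3 The algorithm construction

### 3.1 A moment problem in the feature space

By Proposition 2.5, the true parameter satisfies
$$\mathbb E\big[(\theta^T\Psi)\,F(\Psi)^2\big]\ge0\quad\text{for every polynomial }F. \tag{1}$$
For $F$ of bounded degree, this is a linear matrix inequality in $\theta$. Its polynomials have $n_\ell$ variables, whatever $n_x$ is. For a given candidate $\theta$ we will need only one of these inequalities.

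Let $D=2k+1$ and $z_j=\sin^2(\pi j/D)$, and put
$$P(z):=\prod_{j=1}^k(1-z/z_j).$$
The classical identity $\sin(Dv)=D\sin v\,P(\sin^2v)$ gives
$$D^2zP(z)^2=\begin{cases}T_D(\sqrt z)^2,& z\ge0,\\ -\sinh^2\big(D\operatorname{arsinh}\sqrt{-z}\big),&z\le0,\end{cases}\tag{2}$$
where $T_D$ is the Chebyshev polynomial. Hence (2) is at most $1$ on $[0,1]$ and at most $(4z)^D$ for $z\ge1$. We also have $P\ge1$ on $(-\infty,0]$. Finally, $P(-1)\le(1+\sqrt2)^D$, and so
$$P(-s)^4\le 34^D s^{2(D-1)}\qquad(s\ge1).\tag{3}$$

### 3.2 Sampling $\Psi$ from the demonstrations

In each block draw one action $b$ uniformly from $A$. From each of the $K$ trajectories compute
$$Z=\varphi(x,b)-\varphi(x,a_1)+\big(\rho(x_2|x,a_1,b)-1\big)\sum_{t=2}^N\alpha^{t-1}\varphi(x_t,a_t).\tag{4}$$

**Proposition 3.1.** Given $(x,b)$, the $K$ vectors (4) are i.i.d. with second moment at most $\chi$. Their mean $\Psi_N(x,b)$ satisfies $\|\Psi_N\|\le1$ and $\|\Psi_N-\Psi\|\le\alpha^N$.

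*Proof.* Let $U_N$ be the $N$-step truncation of $U$. A change of measure in $x_2$ gives $\Psi_N=\varphi+\alpha q^*U_{N-1}-U_N$. Assumption 2.3 yields $\|U_N\|\le1/3$ and $\|U-U_N\|\le\alpha^N/3$, which proves both bounds on the mean. Since $\mathbb E(\rho-1)^2\le\chi-1$, the conditional $L^2$ norm of $Z$ is at most $(2+\sqrt{\chi-1})/3\le\sqrt\chi$. ∎

### 3.3 The estimator

Split the trajectories of a block into disjoint groups of equal size. Let $\bar Z_0,\bar Z_1,\dots$ be the group averages of (4). For a candidate $\theta$, put $y_l=\theta^T\bar Z_l$ and $\zeta=\theta^T\Psi_N(x,b)$. For $R>0$, the product
$$\Pi_R:=\prod_{j=1}^k\Big(1-\frac{y_{2j-1}}{Rz_j}\Big)\Big(1-\frac{y_{2j}}{Rz_j}\Big)$$
has conditional mean $P(\zeta/R)^2$. We use one of two weights $w$, each with a constant $G$.

*Plain weight.* Let $K$ be odd. Take $D=K$, groups of size one, $w=\Pi_1$ and $G=(6\sqrt\chi)^K$.

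*Windowed weight.* Let $D\le K/3$ be odd. Take $3D-1$ groups of size $\lfloor K/(3D)\rfloor$, and put
$$\sigma^2=\chi/\lfloor K/(3D)\rfloor,\qquad R=16\sigma,\qquad G=7^D\sqrt\chi .$$
Let $\tilde y$ be the median of $y_D,\dots,y_{3D-2}$, and set
$$w=\mathbb I\{\tilde y<-4\sigma\}+\mathbb I\{|\tilde y|\le4\sigma\}\,\Pi_R .$$
The median decides the cases in which the sign of $\zeta$ is clear. The polynomial is used only in the remaining window.

**Algorithm 1.**

1. Choose $\theta_1\in\Theta$ and set $\eta=2/(G\sqrt M)$.
2. For $i=1,\dots,M$, compute $\bar Z_0$ and $w$ from block $i$ with $\theta=\theta_i$. Let $\theta_{i+1}$ be the Euclidean projection of $\theta_i+\eta w\bar Z_0$ onto $\Theta$.
3. Return $\hat\theta=M^{-1}\sum_{i=1}^M\theta_i$.

## 4 Consistency analysis

**Theorem 4.1.** Under Assumptions 2.1–2.4, Algorithm 1 with the windowed weight satisfies
$$\mathbb E\operatorname{Viol}(\hat\theta)\le\sqrt\chi\,\Big[\frac{160}{\sqrt{KD^3}}+4\cdot7^D\big(M^{-1/2}+\alpha^N\big)\Big].\tag{5}$$
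Suppose that $K\ge3$, $M\ge K^2$ and $\alpha^N\le M^{-1/2}$. Let $D$ be the largest odd integer not exceeding $\min\{K/3,\,1+(\log M)/11\}$. Then
$$\mathbb E\operatorname{Viol}(\hat\theta)\le C\sqrt\chi\;\varepsilon_{K,M}.\tag{6}$$

For $K\le2$, every point of $\Theta$ satisfies (6), because $\operatorname{Viol}\le1$. The next theorem concerns global optimality, which is the goal in [1].

**Theorem 4.2.** Let Assumptions 2.1–2.4 hold, let $K$ be odd, and suppose that
$$(6\sqrt\chi)^K(2M^{-1/2}+\alpha^N)\le K^{-2}.$$
Suppose also that the law of $x_2$ under the expert is at most $C_0\mu_1$. Put $H=(1-\alpha)^{-1}$ and $\Lambda=(L_\varphi+L_Q)\operatorname{diam}(A)$. Then Algorithm 1 with the plain weight satisfies
$$\mathbb E\operatorname{Gap}(\hat\theta)\le\frac{2H\big(7+n_a\log(1+\Lambda K^2)\big)^2+4H^3\log^2(C_0\chi)}{K^2}.$$

**Remark 4.3.** With $D=1$, (5) gives violation $\epsilon$ from $K,M=O(\chi/\epsilon^2)$ and $N=O(H\log(2\chi/\epsilon))$. The whole procedure is then polynomial in $1/\epsilon$. In Theorem 4.2, $C_0=1$ if $\mu_1$ is stationary for the expert. Otherwise $C_0$ may grow with $n_x$, but only its logarithm enters.

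The proofs rest on two lemmas. Below, $\zeta_i$ is the value of $\zeta$ in step $i$. The quantity $W_i$ is the conditional mean of $w$, given the earlier blocks and the pair $(x,b)$ of block $i$.

**Lemma 4.4.** Suppose that $W_i\ge0$ and that the conditional second moment of $w$ is at most $G^2/\chi$. Then
$$\frac1M\sum_{i=1}^M\mathbb E[-\zeta_iW_i]\le G\,(2M^{-1/2}+\alpha^N).$$

*Proof.* Let $g_i=w\bar Z_0$ in step $i$. The two factors are conditionally independent. Hence $\mathbb E\|g_i\|^2\le G^2$, and the conditional mean of $g_i$ is $W_i\Psi_N$. Projection onto $\Theta$ does not increase the distance to $\bar\theta$, so
$$(\bar\theta-\theta_i)^Tg_i\le\frac{\|\theta_i-\bar\theta\|^2-\|\theta_{i+1}-\bar\theta\|^2}{2\eta}+\frac\eta2\|g_i\|^2 .$$
After averaging over $i$ and taking expectations, the right-hand side is at most $2/(\eta M)+\eta G^2/2=2G/\sqrt M$.

On the left, $\mathbb E\,\theta_i^Tg_i=\mathbb E\,\zeta_iW_i$. Propositions 2.5 and 3.1, together with $0\le W_i\le G$, give $\mathbb E\,\bar\theta^Tg_i\ge-G\alpha^N$. ∎

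**Lemma 4.5.** Given $(\theta,x,b)$, the windowed weight and its mean $W$ satisfy
$$W\ge0,\qquad \zeta W\le \frac{2R}{D^2}-\frac{\zeta_-}2,\qquad \mathbb E\,w^2\le49^D .$$

*Proof.* The $y_l$ are independent, with mean $\zeta$ and variance at most $\sigma^2$. If $|\tilde y-\zeta|\ge s$, then at least $D$ of the $2D-1$ variables defining $\tilde y$ deviate from $\zeta$ by at least $s$. Chebyshev's inequality and a union bound give
$$\mathbb P(|\tilde y-\zeta|\ge s)\le(2\sigma/s)^{2D}.\tag{7}$$
Put $z=\zeta/R$. By independence,
$$W=\mathbb P(\tilde y<-4\sigma)+\mathbb P(|\tilde y|\le4\sigma)\,P(z)^2\ge0.$$
There are three cases.

- If $z\le0$, then $P(z)\ge1$, so $W\ge\mathbb P(\tilde y\le4\sigma)\ge1-4^{-D}\ge1/2$.
- If $0<z\le1$, then (7) and (2) give $\zeta W\le R4^{-D}+R/D^2\le2R/D^2$.
- If $z>1$, then $\tilde y\le4\sigma$ implies $|\tilde y-\zeta|\ge\zeta/2$. This has probability at most $(4z)^{-2D}$. Hence $\zeta W\le R(4z)^{-2D}\max\{z,(4z)^D/D^2\}\le R/D^2$.

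For the second moment, put $\bar z=\max\{1,|z|\}$. Each factor of $\Pi_R$ with index $j$ has $L^2$ norm at most $1+(|z|+1/16)/z_j$. By (3),
$$\mathbb E\,\Pi_R^2\le P(-17\bar z/16)^4\le39^D\bar z^{2D}.$$
As in the third case, $\mathbb P(|\tilde y|\le4\sigma)\le\bar z^{-2D}$. Thus $\mathbb E\,w^2\le1+39^D\le49^D$. ∎

*Proof of Theorem 4.1.* The iterate $\theta_i$ is independent of block $i$, so $\mathbb E\operatorname{Viol}(\theta_i)\le\mathbb E(\zeta_i)_-+\alpha^N$. Convexity and the two lemmas give
$$\mathbb E\operatorname{Viol}(\hat\theta)\le4R/D^2+2G(2M^{-1/2}+\alpha^N)+\alpha^N .$$
Since $\lfloor K/(3D)\rfloor\ge K/(6D)$, we have $4R\le160\sqrt{\chi D/K}$. This proves (5).

For the stated $D$, we have $7^DD^{3/2}\le14^D\le14M^{1/4}$, and $M^{-1/4}\le K^{-1/2}$. The bracket in (5) is therefore at most $272(KD^3)^{-1/2}$. Finally, $D\ge\min\{K,\log M\}/33$, which gives (6). ∎

*Proof of Theorem 4.2.* For the plain weight, $W=P(\zeta)^2\ge0$. By (3), the conditional second moment of $w$ is at most $P(-\sqrt\chi)^4\le G^2/\chi$. Let $i$ be uniform on $\{1,\dots,M\}$. Lemma 4.4, identity (2) and $|\zeta_i|\le1$ yield
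$$\mathbb E\sinh^2\big(K\operatorname{arsinh}\sqrt{(\zeta_i)_-}\big)\le2 .$$
Now use $e^{2v}\le2+4\sinh^2v$, the bound $2\operatorname{arsinh}s\ge s$ on $[0,1]$, and $\alpha^N\le K^{-2}$. We obtain
$$\mathbb E\exp\Big(K\sqrt{(\theta_i^T\Psi(x,b))_-}\Big)\le10e.\tag{8}$$

We first pass from a random action to the worst action. Define
$$Y_\theta(x)=K\max_a\sqrt{(\theta^T\Psi(x,a))_-},\qquad S(\theta)=\int e^{Y_\theta}d\mu_1 .$$
Shrink $A$ towards a maximizer by the factor $(1+\Lambda K^2)^{-1}$. On the shrunken set, $\theta^T\Psi(x,\cdot)$ is within $K^{-2}$ of its value at the maximizer. So the exponent in (8) is at least $Y_{\theta_i}(x)-1$ there, and
$$\mathbb E\,S(\theta_i)\le10e^2(1+\Lambda K^2)^{n_a}.\tag{9}$$

Next fix $\theta$, and let $\pi$ be a deterministic stationary optimal policy for it. Telescoping gives
$$\operatorname{Gap}(\theta)=-\sum_{t\ge1}\alpha^{t-1}\mathbb E^\pi\theta^T\Psi(x_t,a_t)\le K^{-2}\sum_{t\ge1}\alpha^{t-1}\mathbb E^\pi Y_\theta(x_t)^2 .$$
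The likelihood ratio of $(x_1,\dots,x_t)$ under $\pi$ relative to $\bar\pi$ has second moment at most $\chi^{t-1}$. By induction, the law of $x_t$ under $\bar\pi$ is at most $C_0^{t-1}\mu_1$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E^\pi e^{Y_\theta(x_t)/2}\le\big((C_0\chi)^{t-1}S(\theta)\big)^{1/2}.$$
For $v\ge1$, the function $s\mapsto(v+\log s)^2$ is increasing and concave on $[1,\infty)$. By Jensen's inequality,
$$\mathbb E^\pi Y_\theta(x_t)^2\le\big(2+\log S(\theta)+(t-1)\log(C_0\chi)\big)^2 .$$
Put $\theta=\theta_i$, and apply Jensen's inequality again with (9). Sum over $t$, using $\sum_s\alpha^s=H$ and $\sum_s\alpha^ss^2\le2H^3$. Convexity of Gap completes the proof. ∎

## 5 Optimality of the rate

Call an instance *elementary* if it satisfies Assumptions 2.1–2.4 with
$$A=[-1,1],\quad \chi=3,\quad L_Q=5,\quad L_\varphi=1,\quad \Theta=\{(1,\vartheta)/\sqrt2:|\vartheta|\le1\},$$
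and $\mu_1$ has full support. The discount may depend on the instance.

**Theorem 5.1.** There is an absolute constant $c>0$ such that
$$\mathbb E\operatorname{Gap}(\hat\theta)\ \ge\ \mathbb E\operatorname{Viol}(\hat\theta)\ \ge\ c\,\varepsilon_{K,M}\tag{10}$$
in each of the following senses.

(a) Let $K,N,T\ge1$ and $M\ge3$. Consider any randomized estimator that knows $Q$ and $\alpha$, has unlimited computing power, and accesses $\varphi$ through at most $T$ evaluations. Then (10) holds on some elementary instance with $n_x\le CK^5d\log d$, where $d=O(\log(KMT))$.

(b) Suppose that one-way permutations secure against polynomial-size circuits exist. Let $K,M,N$ be polynomially bounded in $d$. For each odd $d$ there are two elementary instances that share one explicit model of size polynomial in $d$. For every polynomial-size family of estimators and all large odd $d$, (10) holds on one of the two.

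In both cases $(1-\alpha)^{-1}\le2n_x$.

**Remark 5.2.** For $K=1$, the right-hand side of (10) is a constant. This does not contradict the consistency statement of [1], in which the system is fixed and the computation is unbounded.

The idea is to spread the advantage of the first action over many hidden signs, of which each trajectory reveals one. We first construct two laws for the signs that a few revealed values cannot distinguish.

**Lemma 5.3.** Let $1\le D\le K$ be integers. Put $\delta=1/\lceil20\sqrt{KD^3}\rceil$ and $J=2K/\delta^2$. There are exchangeable laws $\nu_+,\nu_-$ for $(u_1,\dots,u_J)\in\{\pm1\}^J$ such that, with $u=J^{-1}\sum_ju_j$:

1. $\nu_+(u\ge0)=1$ and $\nu_-(u=-\delta)\ge1/7$.
2. Their marginals on any set of at most $K$ coordinates are within $2^{-D}$ in $d_{TV}$. These marginals are equal if $D=K$.

*Proof.* By Lagrange interpolation, every polynomial $F$ of degree at most $D$ satisfies
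$$F(-\delta)=\sum_{i=0}^D\lambda_iF(\delta i^2),\qquad\lambda_i=\prod_{0\le l\le D,\ l\ne i}\frac{1+l^2}{l^2-i^2}.$$
We have $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi<4$. For $i\ge1$ we also have
$$\prod_{l\neq i}|l^2-i^2|=(D-i)!\,(D+i)!/2\ge(D!)^2/2.$$
Hence $|\lambda_0|\le4$ and $|\lambda_i|\le8/(1+i^2)$, so $\sum_i|\lambda_i|\le13$. Since $\sum_i\lambda_i=1$,
$$\bar\lambda:=\sum_i(\lambda_i)_+=1+\sum_i(\lambda_i)_-\le7 .$$

Under $\nu_\pm$, let $u=\delta i^2$ with probability $(\lambda_i)_\pm/\bar\lambda$. Under $\nu_-$, put the remaining mass $1/\bar\lambda$ at $u=-\delta$. Given $u$, choose the sign vector uniformly among those with mean $u$. This is possible because $J$ and $J\delta$ are even integers and
$$|u|\le\bar u:=\delta D^2\le\sqrt{D/K}/20 .$$
Property 1 holds, and the first $D$ moments of $u$ agree under the two laws.

Let $e_l$ be the $l$-th elementary symmetric polynomial of the signs. Then $\mathbb E[u_1\cdots u_l\,|\,u]=e_l/\binom Jl$. By Newton's identities, this is a polynomial in $u$ of degree at most $l$. Thus the moments $m_l^\pm=\mathbb E_{\nu_\pm}[u_1\cdots u_l]$ agree for $l\le D$.

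For $1\le l\le K$, apply Cauchy's estimate to $\prod_j(1+zu_j)$ on the circle of radius $r=l/(J\bar u)$. Since $|1+zu_j|^2\le\exp(2u_j\operatorname{Re}z+r^2)$ and $J\bar u^2\ge K$,
$$|e_l|\le r^{-l}\exp(rJ\bar u+Jr^2/2)\le(J\bar u/l)^le^{3l/2}.$$
As $\binom Jl\ge(J/l)^l$, we get $|m_l^\pm|\le(5\bar u)^l$. The Cauchy–Schwarz inequality and Parseval's identity on the discrete cube now give
$$d_{TV}^2\le\frac14\sum_{l=D+1}^K\binom Kl(m_l^+-m_l^-)^2\le\sum_{l=D+1}^K\Big(\frac{25e\bar u^2K}{l}\Big)^l\le\sum_{l=D+1}^K4^{-l}.$$
This proves property 2. ∎

Next we hide the signs. For a permutation $f$ of $\{\pm1\}^d$, a *commitment to* $v\in\{\pm1\}$ is $f(\kappa)$, where the key $\kappa$ is uniform subject to $\kappa_1=v$.

**Lemma 5.4.** (a) If $f$ is uniformly random, an algorithm making $T'\le2^{d-2}$ evaluations of $f$ distinguishes commitments to $1$ and to $-1$ with advantage at most $8T'2^{-d}$.

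(b) Under the hypothesis of Theorem 5.1(b), there are polynomial-time computable permutations $f$, for odd $d$, against which every polynomial-size family of circuits has advantage $d^{-\omega(1)}$.

*Proof.* (a) Draw keys $\kappa,\kappa'$ with first signs $1$ and $-1$. Let $f'$ be $f$ with its values at these two keys exchanged. The runs with oracles $f$ and $f'$, on the common input $f(\kappa)=f'(\kappa')$, coincide until one of the keys is queried. Until then, each key is uniform on the unqueried part of its half of the cube. Each query therefore hits a key with probability at most $2/(2^{d-1}-T')\le8\cdot2^{-d}$.

(b) The Goldreich–Levin theorem [19] states that, for a one-way permutation $f_0$ and uniform bit strings $x,r$, no polynomial-size circuit predicts $\langle x,r\rangle\bmod2$ from $(f_0(x),r)$ with non-negligible advantage. In bit notation, take $f(v,x,r)=(v\oplus\langle x,r\rangle,f_0(x),r)$. ∎

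*Proof of Theorem 5.1.* Apply Lemma 5.3 with $D=\min\{K,\lceil\log_2(100M)\rceil\}$. Then $\delta\ge c\,\varepsilon_{K,M}$ and $J\le CK^5$.

*Step 1: a finite model.* Let $m$ be the least odd integer with $m\ge8\log(2d)$, and put $L=dm$. A configuration consists of:

- signs $\tau,\xi$ and strings $c_1,\dots,c_J\in\{\pm1\}^d$;
- an index $j\le J$;
- a register of $d$ segments, each of $m$ signs;
- a clock $h\in\{0,\dots,L+1\}$.

There is also an absorbing configuration of zero cost. The clock advances at each step, and the action $a$ acts as follows.

- At $h=0$, the index $j$ is redrawn uniformly. Independently, $\xi$ is redrawn with mean $a/2$.
- At $1\le h\le L$, entry $h$ of the register is redrawn with mean $a/2$.
- At $h=L+1$, the system moves to the absorbing configuration.

A cost is paid only at $h=L+1$. Let $\kappa\in\{\pm1\}^d$ be the vector of majorities of the segments. The cost is
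$$\frac{\mathbb I\{f(\kappa)=c_j\}}{9\sqrt2}\Big[-2+\xi\Big(\frac\delta4+\frac{1+\tau\vartheta}2\,\kappa_1\Big)\Big].\tag{11}$$
It has the form $\theta^T\varphi$ with $\theta=(1,\vartheta)/\sqrt2$ and $\|\varphi\|\le1/3$. It is paid at most once, so Assumption 2.3 holds. Take $\alpha=1-1/(2L+2)$.

*Step 2: the optimal policy.* The bracket in (11) is negative. After the first step, it is therefore optimal to maximize the probability that $\kappa=f^{-1}(c_j)$. This event is increasing in the set of register entries that agree with the corresponding key sign. Each entry agrees with conditional probability at most $3/4$, with equality when $a$ is that sign. So playing the key signs is optimal for every $\vartheta$, and we let the expert do so. When the action has no effect, the expert plays $0$.

Starting from $h=1$, the success probability $p_0$ does not depend on the key. Hoeffding's inequality gives $p_0\ge1-de^{-m/8}\ge1/2$. Put $\gamma=\alpha^{L+1}p_0/(9\sqrt2)\ge1/51$.

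Let $u_j$ be the first sign of $f^{-1}(c_j)$, and let $u$ be the mean of these signs. At $h=0$, the value of playing $a$ and then following the expert is
$$\gamma\big(-2+\tfrac a2B_\vartheta\big),\qquad B_\vartheta:=\frac\delta4+\frac{1+\tau\vartheta}2\,u .\tag{12}$$
For the true parameter $\vartheta=\beta\in\{\pm1\}$, the expert plays $-1$ if $B_\beta\ge0$, and $1$ otherwise.

*Step 3: embedding in a cube.* Encode configurations as vectors $s\in\{\pm1\}^{n_x}$, with $L+1\le n_x\le C(Jd+L)$. Treat unused codes as absorbing, with zero cost. Let $X=[-1,1]^{n_x}$, and let $\mathcal U_s$ be uniform on $\{y\in X:s_iy_i\ge1/2\text{ for all }i\}$. Put $\omega(x)=\min\{1,2\min_i|x_i|\}$.

From $(x,a)$, draw $s'$ from the finite model at $(\operatorname{sgn}x,a)$ with probability $\omega(x)$. Otherwise let $s'$ be the absorbing configuration. Then draw the next state from $\mathcal U_{s'}$. The features at $x$ are those at $\operatorname{sgn}x$, multiplied by $\omega(x)$.

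The function $\omega$ is 2-Lipschitz, and $\omega(x)+\omega(x')\le2\|x-x'\|$ when $x,x'$ lie in different orthants. Hence $L_Q=5$ and $L_\varphi=1$ are admissible. Changing the action changes each transition probability by a factor of at most $3$, so $\chi=3$ is admissible. After one step $\omega=1$. All action values are therefore those of the finite model multiplied by $\omega(x)$, and the policy of Step 2 remains optimal.

*Step 4: the two instances.* For $\beta=\pm1$, draw a configuration $s$ with $h=0$ as follows. The sign $\tau$ is uniform. The vector $(u_j)$ has law $\nu_+$ if $\tau=\beta$, and $\nu_-$ if $\tau=-\beta$. The $c_j$ are commitments to the $u_j$, with independent randomness. The other fields are fixed. Let $\mu_1$ be the law of a sample from $\mathcal U_s$, mixed with the uniform law on $X$ with weight $1/(100M)$.

On the main component of $\mu_1$ we have $B_\beta\ge\delta/4$. The expert's first action there is $-1$ in both instances.

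Suppose that $\beta\vartheta\le0$. The event $\{\tau=-\beta,\ u=-\delta\}$ in the main component has probability at least $0.99/14$. On this event $B_\vartheta\le-\delta/4$, so (12) gives $\theta^T\Psi(x,b)\le-\gamma\delta(b+1)/8$. Averaging over $b$, we obtain
$$\beta\vartheta\le0\quad\Longrightarrow\quad\operatorname{Viol}(\theta)\ge\delta/3000.\tag{13}$$

*Step 5: the data hide $\beta$.* Write $\hat\theta=(1,\hat\vartheta)/\sqrt2$. We compare $\mathbb P(\hat\vartheta>0)$ in the two instances. In case (a), this probability also averages over a uniformly random $f$.

First remove the uniform component of $\mu_1$. This changes the probability by at most $1/100$.

The indices $j$ selected in the $K$ trajectories of a block are independent of its initial state, so they can be drawn first. The block can then be generated from $\tau$, the strings $c_j$, and the keys of the selected strings. No other key is needed, because the first action is always $-1$.

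Now replace the unselected strings, one at a time, by fresh commitments to $1$, keeping this generating procedure. Each of the at most $MJ$ replacements defines a distinguisher as in Lemma 5.4. It inserts its challenge at the position being replaced, generates the rest of the data, and runs the estimator.

- In case (a), $Q$ does not involve $f$, and an evaluation of $\varphi$ needs at most one evaluation of $f$. The distinguisher thus makes at most $T+MJ$ evaluations. Choose $d=O(\log(KMT))$ such that $8MJ(T+MJ)2^{-d}\le1/100$.
- In case (b), the distinguisher has polynomial size, and $MJ$ is polynomial in $d$. Take $d$ large.

In both cases the replacements change the probability by at most $1/100$ in total.

The resulting data depend on $\beta$ only through the selected signs, of which there are at most $K$ per block. By Lemma 5.3 and the choice of $D$, the two resulting laws are within $1/100$ in $d_{TV}$.

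Altogether, $\mathbb P(\hat\vartheta>0)$ differs by at most $1/20$ between the two original instances. Hence $\mathbb P(\beta\hat\vartheta\le0)\ge0.45$ for one value of $\beta$. In case (a), fix an $f$ for which this still holds. Now (13) and Proposition 2.5 give (10). ∎

The obstruction is computational. An observer who can invert $f$ reads $u$ from the initial state. On the main component, $u<0$ occurs only when $\tau=-\beta$, so a few blocks reveal $\beta$ with high probability.

## 6 On practical implementation

Algorithm 1 uses $O(MKN)$ evaluations of $\varphi$, at most $MK$ evaluations of $\rho$, $O(MKNn_\ell)$ arithmetic operations and $M$ projections onto $\Theta$. The state dimension affects only the cost of an evaluation.

The hard experts of Sec. 5 saturate their input. For unsaturated experts the Bellman inequality implies an equation, and double sampling [10] applied to a stationarity condition of the type in [9] does better.

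Suppose that, for $\mu_1$-almost every $x$, the action $a=\bar\pi(x)$ is interior and $\varphi(x,\cdot)$ is differentiable at $a$. Suppose also that $b\mapsto\rho(\cdot|x,a,b)$ is differentiable at $a$ in $L^1(Q(\cdot|x,a))$, with derivative $s$, and that
$$\|\partial_a\varphi(x,a)\|+\big(\mathbb E[\|s(x_2)\|^2\,|\,x]\big)^{1/2}\le B.$$
Put $F(x)=\partial_a\Psi(x,\bar\pi(x))$ and $\Gamma=\mathbb E\,FF^T$. From each trajectory compute
$$Y=\partial_a\varphi(x,a_1)+\Big(\sum_{t=2}^N\alpha^{t-1}\varphi(x_t,a_t)\Big)s(x_2)^T .$$
With $K=2$, let $\hat\Gamma$ be the average of $Y_1Y_2^T$ over the blocks, and let $\hat\theta$ minimize $\|\hat\Gamma\theta\|$ over $\Theta$.

**Proposition 6.1.** In this setting, suppose that $(\theta-\bar\theta)^T\Gamma(\theta-\bar\theta)\ge\lambda\|\theta-\bar\theta\|^2$ on $\Theta$, with $\lambda>0$. Then
$$\mathbb E\|\hat\theta-\bar\theta\|\le2B^2(M^{-1/2}+2\alpha^N)/\lambda .$$

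*Proof.* The function $\bar\theta^T\Psi(x,\cdot)$ has an interior minimum at $\bar\pi(x)$, so $\Gamma\bar\theta=0$. Given $x$, the matrices $Y_1,Y_2$ are independent, with second moment at most $B^2$ and mean within $B\alpha^N$ of $F(x)$. Also $\|F\|\le B$. Thus $\Delta=\|\hat\Gamma-\Gamma\|$ satisfies $\mathbb E\Delta\le B^2(M^{-1/2}+2\alpha^N)$. Finally,
$$\lambda\|\hat\theta-\bar\theta\|\le\|\Gamma\hat\theta\|\le\|\hat\Gamma\bar\theta\|+\Delta\le2\Delta.\qquad∎$$

## 7 Conclusions

For known nonlinear stochastic systems with bounded overlap, we have determined the worst-case Bellman violation of efficient IOC. It is of order $\max\{K^{-2},K^{-1/2}(\log M)^{-3/2}\}$ for $M\ge K^2$ and long trajectories, in the two computational models of Theorem 5.1. More initial states alone cannot bring it below order $K^{-2}$.

The matching bounds concern the violation. For the global gap, our upper bound needs coverage and grows with the horizon, and we do not claim that this dependence is sharp. The constant $\chi$ is large when the noise is weak, and the numerical constants have not been optimized. The optimal dependence on $\chi$, and the case of noisy state measurements, remain open.
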